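Claude

*Autonomous unpublished manuscript*

UDC 519.626.2; 517.977.5

# A SHORT CONVERGENCE PROOF FOR LOCAL SEARCH IN A NONCONVEX OPTIMAL CONTROL PROBLEM OF BOLZA

Strekalovsky's local search method is considered for maximizing a state-convex Bolza functional over a state-linear system with a compact control set. A short proof is given that, for summable tolerances, the residual in Pontryagin's maximum principle tends to zero almost everywhere. The proof uses one auxiliary function and Fatou's lemma, never evaluates the objective functional, and shows that the residuals form an almost everywhere convergent series. An example shows that the trajectories of the inexact method need not converge, even for strongly convex data.

**Keywords:** nonconvex optimal control problems, Pontryagin's maximum principle, local search method.

**1. Introduction.** Maximizing a convex functional of the state is one of the simplest sources of nonconvexity in optimal control. In such a problem, a local method is expected to approach processes that satisfy Pontryagin's maximum principle (PMP). Strekalovsky [1] proposed such a method for the Bolza functional; for terminal functionals, see [2]. His main result [1, Theorem 1] says that the PMP residual of the iterates tends to zero at almost every time.

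The proof in [1] compares the integrated residual with the increment of a linearized functional, and then with the increment of the objective functional. The objective values converge, being bounded above and almost monotone, so the residuals tend to zero in $L_1$. Almost everywhere convergence is inferred from this, although $L_1$ convergence alone gives it only along a subsequence.

The shortest argument known to us for methods of this type is the finite-dimensional one of Luss and Teboulle [3, Theorem 6], who credit it to Mangasarian; see also [4, Lemma 2.1]. It bounds each stationarity gap by an increment of the objective and adds the bounds. Applied to estimate (15) of [1], together with the monotone convergence theorem, it repairs the last step above. This route still needs the integral estimate at every iteration, measurability of the residuals, and an upper bound for the objective functional.

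Here we add over the iterations at a fixed time, before integrating anything. The running cost then telescopes to a quantity bounded above by a constant, and only a derivative remains to be integrated. Neither the objective functional nor the linearized problem enters, and the control cost needs no regularity. The idea of telescoping is that of [3, 4]. Differentiating the product of the adjoint state with a difference of trajectories is also classical: it is used in Mangasarian's sufficiency theorem [5] and underlies the adjoint identity in [1]. Our contribution is the way these two devices are combined.

Section 2 lists the assumptions. Section 3 contains the method and the proof of the main theorem. Section 4 treats the stopping criterion and the behavior of the trajectories, and Section 5 concludes.

**2. Formulation of the problem.** Let $T=[t_0,t_1]$, and let $U\subset\mathbb R^r$ be nonempty and compact. The control system is

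$$\dot x(t)=A(t)x(t)+B\big(u(t),t\big)\quad\text{a.e. on }T,\qquad x(t_0)=x_0\in\mathbb R^n, \tag{1}$$

$$u(\cdot)\in\mathcal U=\big\{u(\cdot)\in L^r_\infty(T)\mid u(t)\in U\ \text{a.e. on }T\big\}, \tag{2}$$

where $A(\cdot)$ has entries in $L_\infty(T)$ and $B$ is continuous. The problem studied in [1] is

$$(\mathcal P):\quad J(u)=\varphi\big(x(t_1)\big)+\int_T\Big[g\big(x(t),t\big)+f\big(u(t),t\big)\Big]dt\ \uparrow\ \max,\qquad u\in\mathcal U. \tag{3}$$

By Gronwall's inequality, the closure $K$ of the set of all states reached by (1)–(2) is compact. The functions $\varphi$ and $g(\cdot,t)$, $t\in T$, are convex and differentiable on an open convex set $\Omega$ large enough to contain $K$, and $g(x,\cdot)$ is continuous for each $x\in\Omega$. In [1] the function $f$ is continuous in each variable. For Theorem 1 below, it may be any real-valued function on $U\times T$.

A finite function on $\Omega\times T$ that is convex in $x$ and continuous in $t$ is jointly continuous [6, Theorem 10.7]. Hence there is a constant $M$ such that

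$$\|B\|\leqslant M\ \text{ on }U\times T,\qquad |g|\leqslant M\ \text{ on }K\times T,\qquad |\varphi|\leqslant M\ \text{ on }K. \tag{4}$$

**3. A local search method.** Choose $u^0\in\mathcal U$ and tolerances

$$\delta_s>0,\qquad \sum_{s=0}^\infty\delta_s<\infty, \tag{5}$$

and put $\varepsilon_s=\delta_s/(t_1-t_0)$. Given $u^s\in\mathcal U$, let $x^s$ be its trajectory, and let $\psi^s$ be the absolutely continuous solution of

$$\dot\psi^s(t)=-A(t)^{\top}\psi^s(t)-\nabla g\big(x^s(t),t\big),\qquad \psi^s(t_1)=\nabla\varphi\big(x^s(t_1)\big). \tag{6}$$

With $h_s(v,t)=\langle\psi^s(t),B(v,t)\rangle+f(v,t)$, the next iterate is any $u^{s+1}\in\mathcal U$ satisfying

$$h_s\big(u^{s+1}(t),t\big)+\varepsilon_s\geqslant\sup_{v\in U}h_s(v,t)\quad\text{a.e. on }T. \tag{7}$$

Rules (5), (6), (7) are rules (11), (9), (12) of [1].

The Pontryagin function of $(\mathcal P)$ is $H(x,v,\psi,t)=\langle\psi,A(t)x+B(v,t)\rangle+g(x,t)+f(v,t)$, and $h_s$ collects its terms that depend on the control. The PMP residual of the $s$-th process is therefore

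$$\begin{aligned}\rho_s(t)&:=\sup_{v\in U}H\big(x^s(t),v,\psi^s(t),t\big)-H\big(x^s(t),u^s(t),\psi^s(t),t\big)\\&\phantom{:}=\sup_{v\in U}h_s(v,t)-h_s\big(u^s(t),t\big)\geqslant0\quad\text{a.e. on }T.\end{aligned}$$

*We now prove that $\rho_s\to0$ almost everywhere.* The argument $t$ is omitted, and pointwise relations hold outside one null set common to all $s$. Consider the absolutely continuous function

$$S_N=\sum_{s=1}^N\big\langle\psi^s,\,x^{s+1}-x^s\big\rangle .$$

When a summand is differentiated using (1) and (6), the terms containing $A$ cancel. Rule (7) and the convexity of $g$ then give

$$\begin{aligned}\frac{d}{dt}\big\langle\psi^s,x^{s+1}-x^s\big\rangle&=\big\langle\psi^s,B(u^{s+1})-B(u^s)\big\rangle-\big\langle\nabla g(x^s),x^{s+1}-x^s\big\rangle\\&\geqslant\rho_s-\varepsilon_s-\big[f(u^{s+1})-f(u^s)\big]-\big[g(x^{s+1})-g(x^s)\big].\end{aligned}\tag{8}$$

Add these inequalities for $s=1,\dots,N$. The brackets telescope to

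$$f(u^{N+1})-f(u^1)\leqslant\varepsilon_0+2M\|\psi^0\|\qquad\text{and}\qquad g(x^{N+1})-g(x^1)\leqslant2M,$$

where we used (4) and, for the first bound, rule (7) with $s=0$ and $v=u^{N+1}(t)$. Thus, for every $N$,

$$0\leqslant\sum_{s=1}^N\rho_s\leqslant\dot S_N+C,\qquad C:=\sum_{s=0}^\infty\varepsilon_s+2M\Big(1+\max_{T}\|\psi^0\|\Big). \tag{9}$$

All trajectories start at $x_0$, so $S_N(t_0)=0$. By the terminal condition in (6) and the convexity of $\varphi$,

$$\int_T\dot S_N\,dt=S_N(t_1)\leqslant\sum_{s=1}^N\Big[\varphi\big(x^{s+1}(t_1)\big)-\varphi\big(x^s(t_1)\big)\Big]\leqslant2M. \tag{10}$$

By Fatou's lemma, the nonnegative function $R=\liminf_{N\to\infty}(\dot S_N+C)$ has integral at most $L:=2M+C(t_1-t_0)$, so it is finite almost everywhere. By (9), it majorizes $\sum_{s\geqslant1}\rho_s$. This proves the following theorem.

**Theorem 1.** *Under the assumptions of Section 2, every sequence $\{x^s(\cdot),u^s(\cdot)\}$ generated by rules (5)–(7) satisfies*

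$$\sum_{s=1}^\infty\rho_s(t)<\infty,\quad\text{and hence}\quad\lim_{s\to\infty}\rho_s(t)=0,\qquad\text{for almost all }t\in T.$$

The limit relation is condition (18′) of [1], which is the whole conclusion of Theorem 1 there.

**Remark 1.** Avoiding $J$ matters when $f$ is continuous only in each variable separately, since the bound $\sup J<\infty$ used in [1] can then fail. Take $U=T=[0,1]$ and $f(v,t)=vt\,(v^2+t^2)^{-3/2}$, with $f(0,0)=0$. The control $u(t)=t$ gives $J(u)=+\infty$. Theorem 1 covers such data.

**Remark 2.** The continuity assumption on $B$ in [1] could also be read as separate continuity. The proof covers this reading, provided that, as in [1], system (1) has an absolutely continuous solution for every $u\in\mathcal U$. Indeed, a function measurable in $t$ and continuous in $v$ has a measurable maximizer over the compact set $U$ [7, Theorem 18.19]. So $b(t)=\max_{v\in U}\|B(v,t)\|$ equals $\|\dot x-Ax\|$ along some trajectory and is integrable. The set $K$ is again compact, and the proof applies with $C$ replaced by the integrable function $\sum_s\varepsilon_s+2M+2b(t)\|\psi^0(t)\|$.

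**4. Additional convergence features.** Let $f$ be continuous in each variable. The supremum defining $\rho_s$ may then be taken over a countable dense subset of $U$, so $\rho_s$ is measurable. In the terminology of [1], the control $u^s$ is $\tau$-critical if $W_s:=\int_T\rho_s\,dt\leqslant\tau$. Section 3 gives

$$\sum_{s=1}^\infty W_s\leqslant\int_TR\,dt\leqslant L.$$

Hence, for $\tau>0$, at most $L/\tau$ of the controls $u^1,u^2,\dots$ fail to be $\tau$-critical.

Suppose next that $\varphi$ and $g(\cdot,t)$ are strongly convex: for some $\mu,\chi>0$ and all $x,y\in\Omega$, $t\in T$,

$$\begin{aligned}\varphi(x)-\varphi(y)&\geqslant\langle\nabla\varphi(y),x-y\rangle+\tfrac\mu2\|x-y\|^2,\\ g(x,t)-g(y,t)&\geqslant\langle\nabla g(y,t),x-y\rangle+\tfrac\chi2\|x-y\|^2.\end{aligned}\tag{11}$$

Then $\rho_s$ may be replaced by $\rho_s+\frac\chi2\|x^{s+1}-x^s\|^2$ in (8) and (9), and $\frac\mu2\sum_{s=1}^N\|x^{s+1}(t_1)-x^s(t_1)\|^2$ may be subtracted from the bound in (10). Discard the nonnegative terms $\rho_s$, integrate (9), and let $N\to\infty$. This proves the next statement.

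**Theorem 2.** *Under the assumptions of Section 2 and (11), every sequence generated by rules (5)–(7) satisfies*

$$\sum_{s=1}^\infty\Big[\mu\big\|x^{s+1}(t_1)-x^s(t_1)\big\|^2+\chi\int_T\big\|x^{s+1}(t)-x^s(t)\big\|^2dt\Big]\leqslant2L.$$

The supplementary Theorem 2 of [1] asserts more, namely that under (11) the points $x^s(t_1)$ converge in $\mathbb R^n$ and the trajectories converge in $L_2(T)$. Both assertions are false in general. The following example uses the familiar device of an ever slower rotation, which appears, for instance, in Boyles's counterexample for the generalized EM algorithm [8].

**Example.** Let $n=r=2$, $T=[0,1]$, $\dot x=u$, $x_0=0$, and let $U$ be the closed unit disk. Take $f=0$ and $\varphi(x)=g(x,t)=\frac12\|x\|^2$, so that (11) holds. Put

$$\theta_s=\sum_{k=1}^s\frac1k,\qquad u^s(t)\equiv e_s:=(\cos\theta_s,\sin\theta_s),\qquad\delta_s=\frac1{(s+1)^2}.$$

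Then $x^s(t)=te_s$ and $\psi^s(t)=\frac12(3-t^2)e_s$, whence

$$\sup_{v\in U}h_s(v,t)-h_s\big(u^{s+1}(t),t\big)=\frac{3-t^2}{2}\Big(1-\cos\frac1{s+1}\Big)\leqslant\frac{3}{4(s+1)^2}<\delta_s .$$

So rules (5)–(7) hold. Since $\theta_s\to\infty$ and $\theta_{s+1}-\theta_s\to0$, every point of the unit circle is a limit point of $x^s(1)=e_s$. Moreover, $\|x^s-x^k\|_{L_2}=\|e_s-e_k\|/\sqrt3$. Thus neither the endpoints nor the trajectories converge. The example uses the tolerances that the method allows, and we make no claim about convergence of the trajectories under exact maximization.

**5. Conclusion.** For the state-linear, state-convex problem $(\mathcal P)$, the main theorem of [1] follows from one observation: up to a constant, each partial sum of the PMP residuals is bounded by the derivative of a function whose increment over $T$ is at most $2M$. Fatou's lemma then makes the series of residuals converge almost everywhere. Under strong convexity, the same calculation shows that the steps between trajectories are square summable, although the trajectories themselves may fail to converge.
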